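# Tight Margin and Rank Dependence of Large Stepsize Gradient Descent for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ linearly separable examples of rank $r\ge3$ and margin $\gamma$, gradient descent (GD) with stepsize $\eta=1/\epsilon$ reaches logistic loss $\epsilon$ in $O(\ln^{r-2}\eta)$ steps. The degree is known to be optimal, but the best explicit coefficient is of order $n\gamma^{-2r}$. We determine the worst-case coefficient. For fixed $r$, small $\gamma$, and $n\ge1/\gamma$, it is
$$\Theta\big(\gamma^{-2\lceil r/2\rceil}\ln^{3-\lceil r/2\rceil}(1/\gamma)\big).$$
Thus a factor $\gamma^{-2}$ is paid only for every second dimension, and the sample size drops out. When the rank grows, up to a small multiple of $\min\{n,\gamma^{-2}\}$, our bounds match within a factor $2^{O(r)}$. The lower bound runs GD backward in time as a sequence of orthogonal projections. The upper bound charges each typical step a volume, which a determinant inequality for pairwise obtuse vectors bounds from below.

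## 1 Introduction

Gradient descent (GD) with a constant stepsize $\eta$ minimizes an objective $L$ through the iteration
$$\mathbf w_{t+1}:=\mathbf w_t-\eta\nabla L(\mathbf w_t).\tag{GD}$$
The classical analysis keeps $\eta$ so small that every step lowers the loss. Neural networks are often trained beyond this range, at the *edge of stability* (Cohen et al., 2021). A standard model for the benefits of such stepsizes is the logistic loss
$$L(\mathbf w):=\frac1n\sum_{i=1}^n\ln\big(1+\exp(-y_i\mathbf x_i^\top\mathbf w)\big)$$
on linearly separable data, with $\mathbf w_0=\mathbf 0$. Here GD passes from an unstable phase to a phase of monotone descent. The transition time $\tau$ limits how large a stepsize a given budget can afford.

Wu et al. (2024) proved $\tau=O(\eta/\gamma^2)$ for $\eta\ge n$. Crawshaw and Liu (2026) removed the dependence on $\eta$ in the plane. Gong and Li (2026, Proposition B.13 with $h=2$) obtained a polylogarithmic bound in every dimension. For data of rank $3\le r\le\gamma^{-2}$ it reads
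$$\tau=O\Big(\big(n+\ln\tfrac1\gamma\big)\,\gamma^{-2r}\,\frac{(12\ln\eta)^{r-2}}{(r-2)!}\Big).\tag{1}$$
They note that this coefficient can be superpolynomial in $1/\gamma$, and their main theorem trades it for a larger exponent $p$. Wen et al. (2026) showed that the degree $r-2$ is optimal, with unspecified constants depending on $n$ and $\gamma$. This leaves open how much of the coefficient in (1) is real. Our contributions are as follows.

- **The order of the coefficient in every rank.** We prove matching lower and upper bounds. The factor $n$ in (1) can be removed from the leading term. The power $\gamma^{-2r}$ improves to $\gamma^{-2\lceil r/2\rceil}$, and a second factorial appears in the denominator. For $n\ge1/\gamma$, no further improvement beyond a factor $2^{O(r)}$ is possible.
- **Proof techniques.** The hard datasets nest $\lfloor(r-1)/2\rfloor$ thin wedges and use misclassification to restart the whole nest. The upper bound rests on a quantitative form of the capacity lemma of Gong and Li, in which a determinant estimate replaces linear independence.

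**Notation.** We write $\mathbf z_i:=y_i\mathbf x_i$, $\Lambda:=\ln\eta$, and $q(u):=1/(1+e^u)$. The signed margins are $M_i(\mathbf w):=\langle\mathbf z_i,\mathbf w\rangle$. Two vectors are *obtuse* if their inner product is at most zero.

### 1.1 Related Work

**Logistic regression.** The closest works are Gong and Li (2026) and Wen et al. (2026). From the first we take trajectory estimates, the capacity lemma, and the idea of nesting intervals by cumulative update coefficient. The second builds a two-example oscillation backward in time, adds examples recursively, and uses a setup example to start from the origin. Our construction shares these three ideas. The weighted nest of wedges, the restart, and the determinant bound are what identify the dependence on the margin and the rank.

**The perceptron limit.** Tyurin (2025) related GD with very large stepsizes to the batch perceptron. Musat and Boumal (2026) used this to show that each fixed dataset has $\tau=O(n/\gamma^2)$ once $\eta$ exceeds a data-dependent threshold. Hard datasets must therefore depend on $\eta$, as ours do.

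**Products of projections.** Our reversed orbits consist mostly of steps of the method of Kaczmarz (1937). Güntürk and Thao (2019) proved polylogarithmic upper bounds on the number of large displacements in products of projections. Rankin (1955) showed that $k$ pairwise obtuse unit vectors span at least $k/2$ dimensions. Lemma 3.5 is a quantitative relative of this fact.

## 2 Main Results

**Assumption 2.1 (Bounded and separable data).** There is a unit vector $\mathbf w_*$ such that $\|\mathbf z_i\|\le1$ and $\langle\mathbf z_i,\mathbf w_*\rangle\ge\gamma$ for all $i$. Examples may repeat.

The phase transition time is $\tau:=\min\{t:L(\mathbf w_t)\le1/\eta\}$. The loss is nonincreasing from step $\tau$ on (Wu et al., 2024, Theorem 1). For $\eta=1/\epsilon$, it is exactly the number of steps needed to reach loss $\epsilon$.

Let $\tau^*=\tau^*(n,r,\gamma,\eta)$ be the supremum of $\tau$ over datasets of size $n$ and rank at most $r$ that satisfy Assumption 2.1. Define
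$$m:=\Big\lfloor\frac{r-1}2\Big\rfloor,\qquad \omega:=\ln\frac1{m\gamma^2},\qquad \Gamma:=\frac{\gamma^{-2m-2}\,\omega^{2-m}}{m!\,(r-2)!}.$$

**Theorem 2.2.** *There is an absolute constant $K$ such that the following holds whenever $3\le r\le\min\{n,\gamma^{-2}\}/K$.*

*(i) **Lower bound.** For every stepsize with $\ln\eta\ge Kr\omega$,*
$$\tau^*\ge K^{-r}\min\Big\{1,\frac{\ln n}{\omega}\Big\}\,\Gamma\,(\ln\eta)^{r-2}.$$
*Moreover, the hard dataset has $L(\mathbf w_T)>L(\mathbf w_{T-1})$ for some $T$ at least this large.*

*(ii) **Upper bound.** As $\eta\to\infty$,*
$$\tau^*\le K^{r}\,\Gamma\,(\ln\eta)^{r-2}+O_{n,r,\gamma}\big((\ln\eta)^{r-3}\ln\ln\eta\big).$$

The proof is in Section 3 and Appendix B.

**Parameter dependence.** If $n\ge1/\gamma$, the minimum in part (i) is at least $1/2$. The two leading coefficients then agree within $2^{O(r)}$, including the logarithmic factors. For smaller $n$ they differ by at most one further factor $\omega$. The range of ranks is the natural one up to the constant $K$, since $r\le n$ and the degree in $\ln\eta$ is always $O(\gamma^{-2})$ (Gong and Li, 2026).

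**Comparisons with prior results.** Table 1 compares the coefficients for small ranks. The gap is also large when $r$ is proportional to $\gamma^{-2}$. There $\Gamma=2^{\pm O(r)}/(r-2)!$ is superexponentially small, while the coefficient in (1) exceeds one.

*Table 1: Order of the coefficient of $(\ln\eta)^{r-2}$, for small $\gamma$ and $n\ge1/\gamma$.*

| Rank $r$ | Gong and Li (2026), upper bound | Theorem 2.2, both bounds |
|---|---|---|
| 3 | $n\gamma^{-6}$ | $\gamma^{-4}\ln(1/\gamma)$ |
| 4 | $n\gamma^{-8}$ | $\gamma^{-4}\ln(1/\gamma)$ |
| 5 | $n\gamma^{-10}$ | $\gamma^{-6}$ |
| 6 | $n\gamma^{-12}$ | $\gamma^{-6}$ |
| 7 | $n\gamma^{-14}$ | $\gamma^{-8}/\ln(1/\gamma)$ |

Part (i) holds at stepsizes polynomial in $1/\gamma$ when $r$ is fixed. It therefore also limits the trade between the coefficient and the exponent.

**Corollary 2.3 (Cost of a polynomial prefactor).** *Fix $r\ge3$ and $A>0$. Suppose that $p=p(r,\gamma)\ge0$ satisfies $\tau^*\le(n/\gamma)^A(\ln\eta)^p$ for all $n$ and all $\eta\ge(n/\gamma)^A$. Then, as $\gamma\to0$,*
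$$p\ge\big(2\lceil r/2\rceil-A-o(1)\big)\frac{\ln(1/\gamma)}{\ln\ln(1/\gamma)}.$$

The proof is in Appendix A. For small $\gamma$, the main theorem of Gong and Li has this form with $A=5$ and $p=O(r\ln(1/\gamma))$. For $r\ge5$, their exponent is thus optimal for their prefactor up to a factor $O(\ln\ln(1/\gamma))$.

**Limitations.** Part (ii) is asymptotic in $\eta$, and we do not control the dependence of its remainder on $n$ and $\gamma$. The worst case at moderate stepsizes therefore remains open. We also do not determine the base of the factor $2^{O(r)}$.

## 3 Analysis

Sections 3.1–3.3 prove the lower bound, and Sections 3.4–3.6 prove the upper bound. Throughout, $k:=r-1$, so that $m=\lfloor k/2\rfloor$. Numerical inequalities are asserted for $K$ sufficiently large. In particular $\omega\ge\ln K$ is large, and
$$\gamma^{-2}=me^\omega\le e^{r\omega}.\tag{2}$$
Both halves use a classical fact (see Varga, 1962).

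**Lemma 3.1.** *If $G$ is positive definite with nonpositive off-diagonal entries, then $G^{-1}$ has nonnegative entries.*

*Proof.* Suppose $G\xi\ge0$, and split $\xi=\xi^+-\xi^-$ into its positive and negative parts. Then $0\le\langle\xi^-,G\xi\rangle\le-\langle\xi^-,G\xi^-\rangle$, so $\xi^-=0$. ∎

### 3.1 The hard data and their ideal steps

Assume $\Lambda\ge Kr\omega$, so that $\gamma^{-2}\le\eta^{1/K}$ by (2). Put
$$\kappa:=8\gamma^2,\quad\lambda:=k\kappa,\quad\beta:=20\sqrt\lambda,\quad\bar\eta:=\eta/4,\quad\theta:=\eta^{2/3},\quad\Delta:=\kappa\theta/2.$$
Then $16e^{-\omega}\le\lambda\le24e^{-\omega}$.

It is convenient to rescale. We construct $\mathbf z_0,\dots,\mathbf z_r\in\mathbb R^r$ with norms at most $2$ and margin at least $2\gamma$. The dataset consists of $n_i$ copies of $\mathbf z_i/2$, with label $+1$. In the lower bound, $\mathbf w_t$ denotes half of the GD iterate. Then $M_i(\mathbf w_t)$ is the true margin, and
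$$\mathbf w_{t+1}=\mathbf w_t+\sum_{i=0}^rc_i\,q(M_i(\mathbf w_t))\,\mathbf z_i,\qquad c_i:=\bar\eta\,n_i/n.\tag{3}$$

**The wedges.** For distinct $i,j\in\{1,\dots,k\}$, let
$$g_{ij}:=\begin{cases}\kappa+1&\text{if }\{i,j\}=\{2l-1,2l\}\text{ for some }l,\\ \kappa+\lambda&\text{if }\{i,j\}=\{2l,2l+1\}\text{ for some }l,\\ \kappa&\text{otherwise.}\end{cases}$$
Set $G_{ij}:=-g_{ij}$ and $G_{ii}:=\lambda+\sum_{j\ne i}g_{ij}$. This is $\lambda I$ plus a graph Laplacian, so $G$ is positive definite with row sums $\lambda$. For $i\le2m$ we have $1\le G_{ii}\le1+3\lambda$. If $k$ is odd, then $\lambda\le G_{kk}\le3\lambda$.

Fix a unit vector $\mathbf e\in\mathbb R^r$, and let $\mathbf z_1,\dots,\mathbf z_k$ be a basis of $\mathbf e^\perp$ with Gram matrix $G$. Each pair $\mathbf z_{2l-1},\mathbf z_{2l}$ is nearly antipodal and bounds a thin wedge.

Write a point as $\mathbf w=\mathbf y+R\mathbf e$ with $\mathbf y=\sum_{i=1}^k\xi_i\mathbf z_i$. Call it *feasible* if $M_1,\dots,M_k\ge0$, and call $M:=\sum_{i=1}^kM_i$ its *mass*. By Lemma 3.1, feasible points satisfy
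$$\xi_i\ge0,\qquad M=\lambda\sum_i\xi_i,\qquad\|\mathbf y\|^2=\sum_i\xi_iM_i\le M^2/\lambda.\tag{4}$$

**The restart example.** Let $\mathbf s=\sum_{i=1}^ks_i\mathbf z_i$ have margins $(\lambda,\lambda,\kappa,\dots,\kappa)$. Its mass is at most $3\lambda$, so $s_i\ge0$, $\sum_is_i\le3$, and $\|\mathbf s\|^2\le9\lambda$. Define
$$\mathbf z_r:=-\mathbf z_1-4\mathbf s+\beta\mathbf e.$$
Then $1\le\|\mathbf z_r\|^2\le2$ and $\langle\mathbf z_2,\mathbf z_r\rangle=1+\kappa-4\lambda\in[0,1]$. At feasible points,
$$\beta R-13M\le M_r\le\beta R.\tag{5}$$

The vector $\mathbf u:=\lambda^{-1}\sum_{i=1}^k\mathbf z_i+\kappa^{-1/2}\mathbf e$ has norm $1/(2\gamma)$ and makes angle $\pi/4$ with $\mathbf e$. It satisfies $\langle\mathbf z_i,\mathbf u\rangle=1$ for $1\le i\le k$, and $\langle\mathbf z_r,\mathbf u\rangle\ge-13+20\sqrt k\ge1$. Hence $\mathbf z_1,\dots,\mathbf z_r$ have margin at least $2\gamma$. The setup example $\mathbf z_0$ is chosen last.

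**Multiplicities.** Take
$$n_r:=\lceil n/10^4\rceil,\quad n_1:=6n_r,\quad n_2:=\lceil\lambda n\rceil,\quad n_i:=\lceil10s_in_r\rceil\ \ (3\le i\le k).$$
These sum to at most $37n_r+\lambda n+k\le n/200$, and $n_0$ is the rest. With $c:=c_2$ and $H:=c_r$,
$$\lambda\bar\eta\le c\le(\lambda+1/n)\bar\eta\le H/10,\qquad10^{-4}\le H/\bar\eta\le2\cdot10^{-4},\qquad\theta\le\kappa c.\tag{6}$$

**Ideal steps.** At scale $\Delta$, the function $q$ looks like a step function. We call $\mathbf w\to\mathbf w+\sum_{i=1}^rx_i\mathbf z_i$ an *ideal step* if each index $1\le i\le r$ has one of the following types, and at most one index is active:

- *idle:* $M_i(\mathbf w)\ge\Delta$ and $x_i=0$;
- *saturated:* $M_i(\mathbf w)\le-\Delta$ and $x_i=c_i$;
- *active:* $M_i(\mathbf w)=0$ and $\Delta\le x_i\le c_i/2$.

If $i$ is active and all other indices are idle, the step is undone by the orthogonal projection $\Pi_i$ onto $\mathbf z_i^\perp$. We therefore build the orbit backward.

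### 3.2 A cascade of projections

At a feasible point with $M_i\ge\theta$, where $1\le i\le k$, *firing* $i$ means applying $\Pi_i$. This subtracts the *coefficient* $M_i/G_{ii}\ge\theta/2$ from $\xi_i$. It sets $M_i$ to zero and adds $P_{ij}M_i$ to every other $M_j$ with $1\le j\le k$, where $P_{ij}:=g_{ij}/G_{ii}\in[\kappa/2,1]$.

After a firing, the point is feasible, these other margins are at least $\Delta$, and the mass has dropped by at least $\lambda\theta/2$. In particular, every sequence of firings is finite.

**Lemma 3.2 (Cascade).** *From any feasible point with $M_k\ge\kappa c$, there is a sequence of at least*
$$N:=\frac{(\Lambda/4)^{k-1}}{5\,(k-1)!\,(6\lambda)^m(2\omega)^{m-1}}$$
*firings that ends with $M_1,\dots,M_k<\theta$.*

*Proof.* For $2\le j\le k$, put $\delta_j:=6\lambda$ if $j$ is even, $\delta_j:=2\omega$ if $j<k$ is odd, and $\delta_k:=5$ if $k$ is odd. Adjacent indices satisfy $P_{ij}\ge\lambda/2\ge e^{-\omega}$, and the two indices of a wedge satisfy $P_{ij}\ge e^{-3\lambda}$. So for $j\le2m$, both $P_{j,j-1}$ and $P_{j-1,j}$ are at least $e^{-\delta_j/2}$.

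Define a procedure $\mathsf C(j,x)$ as follows. If $x<\theta$, do nothing. Otherwise fire $j$ and, if $j\ge2$, run $\mathsf C(j-1,P_{j,j-1}x)$ and then $\mathsf C(j,e^{-\delta_j}x)$.

Run $\mathsf C(k,\kappa c)$. We claim that every call $\mathsf C(j,x)$ with $x\ge\theta$ starts with $M_j\ge x$, so that all firings are allowed. The first recursive call inherits this property from the firing of $j$. For the second, assume $e^{-\delta_j}x\ge\theta$. The first call fires only indices below $j$, so it only increases $M_j$.

- If $j\le2m$, the first call begins by firing $j-1$. This adds at least $P_{j-1,j}P_{j,j-1}x\ge e^{-\delta_j}x$ to $M_j$.
- If $j=k$ is odd, then $P_{k,k-1}\ge1/3$. Since $\delta_{k-1}=6\lambda$ and $x/(3e)\ge\theta$, the first call fires $k-1$ at least $1/(6\lambda)$ times with margin at least $x/(3e)$. As $P_{k-1,k}\ge\lambda/2$, this adds at least $x/(36e)\ge e^{-5}x$ to $M_k$.

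This proves the claim. The procedure fires index $1$ once for each tuple of nonnegative integers $(i_2,\dots,i_k)$ with
$$\sum_ji_j\delta_j\le Y:=\ln(\kappa c/\theta)-(k-1)\omega.$$
Since $\kappa c\ge\gamma^4\eta$, (2) gives $Y\ge\Lambda/3-3r\omega\ge\Lambda/4$. Rounding down shows that the number of tuples is at least the volume $Y^{k-1}/((k-1)!\prod_j\delta_j)$ of the corresponding simplex. This is at least $N$. To finish, fire any index with $M_i\ge\theta$ until none remains. ∎

### 3.3 Restarting the cascade

A cascade ends close to the axis $\mathbb R\mathbf e$. Two further backward steps, through a point that misclassifies $\mathbf z_2$, refill the margins while barely moving along the axis.

**Lemma 3.3 (A long ideal orbit).** *There is a sequence of ideal steps $\hat{\mathbf w}_1\to\dots\to\hat{\mathbf w}_{T+1}$ with the following properties.*

*(a) $N\min\{\ln n,\omega\}/(3200\lambda)\le T\le\eta^{1/3}\gamma^{-2}$.*

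*(b) Every point has $\|\mathbf y\|\le\bar\eta/1000$ and $R\ge\bar\eta/5$, and $\hat{\mathbf w}_1$ has $R\le\bar\eta/4$.*

*(c) No index is saturated at $\hat{\mathbf w}_{T-1}$, and $M_2(\hat{\mathbf w}_T)\le-c$.*

*Proof.* Start from the last point $\hat{\mathbf w}_{T+1}:=(H/(2\beta))\mathbf e$. Work backward in rounds for as long as $R>\bar\eta/4$. Each round begins at a feasible point $\mathbf w=\mathbf y+R\mathbf e$ with $M_1,\dots,M_k<\theta$ and $\beta R\le H/2$.

*The excursion.* For a number $x\in[c,H]$ chosen below, put
$$\mathbf w':=\mathbf w-c\mathbf z_2-x\mathbf z_r=\mathbf y^\circ+(c+x)\mathbf z_1+(R-\beta x)\mathbf e,$$
where $\mathbf y^\circ:=\mathbf y-c(\mathbf z_1+\mathbf z_2)+4x\mathbf s$. The vector $\mathbf z_1+\mathbf z_2$ has mass $2\lambda$. Its first two margins are at most $3\lambda$, and its margins $M_3,\dots,M_k$ are negative. Using $k\theta\le\lambda c$, we get
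$$M_1(\mathbf y^\circ),M_2(\mathbf y^\circ)\ge\lambda x,\qquad M_i(\mathbf y^\circ)\ge4\kappa x\ \ (3\le i\le k),\qquad M(\mathbf y^\circ)\le13\lambda x.$$
At $\mathbf w'$ it follows that $M_1\ge c$, $M_2\le-c$, and $M_i\ge2\kappa x$ for $3\le i\le k$. So index $2$ is saturated, and the other indices up to $k$ are idle. It remains to consider
$$M_r(\mathbf w')=M_r(\mathbf w)-c\langle\mathbf z_2,\mathbf z_r\rangle-x\|\mathbf z_r\|^2.$$

- If $\beta R\ge4c$, choose $x$ to make this zero. By (5), $c\le(\beta R-2c)/2\le x\le\beta R\le H/2$, so index $r$ is active.
- If $\beta R<4c$, choose $x=H$. Then $M_r(\mathbf w')\le4c-H\le-c$, so index $r$ is saturated.

In both cases $\mathbf w'\to\mathbf w$ is an ideal step.

*The cascade.* Next move to $\Pi_1\mathbf w'$. This point is also the result of firing $1$ at the feasible point $\mathbf y^\circ+(R-\beta x)\mathbf e$. It has $M_k\ge\kappa c$, and we complete the round by applying Lemma 3.2.

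We check that all these projections undo ideal steps. A round lowers $R$ by $\beta x\in[\beta c,\beta H]$, so the construction stops and always has $R\ge\bar\eta/5$. After each projection, (5) gives $M_r\ge\beta\bar\eta/5-169\lambda H\ge\Delta$. Section 3.2 gives the conditions on the other margins. The coefficients are at least $\theta/2\ge\Delta$, and they are bounded above as follows.

- The projection of $\mathbf w'$ has coefficient $c+x+M_1(\mathbf y^\circ)/G_{11}\le3H=c_1/2$.
- A later firing of $1$ or $2$ has coefficient at most the mass, which is at most $13\lambda H\le c/2$.
- The vector $H\mathbf s-\mathbf y$ is feasible, so (4) shows that $\mathbf y^\circ$ has coordinates $\xi_i\le5Hs_i$. Coordinates stay nonnegative under firing. A firing of $i\ge3$ thus has coefficient at most $5Hs_i\le c_i/2$.

*Counting.* While $\beta R>\max\{4c,\beta\bar\eta/4\}$, a round multiplies $R$ by at least $1-\beta^2\ge e^{-2\beta^2}$. By (6), the number of rounds is at least
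$$\frac1{2\beta^2}\ln\frac{H/2}{\max\{4c,\beta\bar\eta/4\}}\ge\frac1{800\lambda}\ln\frac{\min\{n,\lambda^{-1/2}\}}{160000}\ge\frac{\min\{\ln n,\omega\}}{3200\lambda}.$$
Each forward step raises $\langle\cdot,\mathbf u\rangle$ by at least $\theta/2$. This quantity starts nonnegative and ends at $H/(2\beta\sqrt\kappa)\le\eta\gamma^{-2}/2$. This proves (a).

By (4), $\mathbf y^\circ$ and all feasible points of the orbit have $\|\mathbf y\|\le13\sqrt\lambda H\le H$. The points $\mathbf w'$ then have $\|\mathbf y\|\le5H$, which proves (b). The first round gives (c). ∎

Projections do not amplify errors, so an exact trajectory stays close to the ideal one. The next lemma is proved in Appendix B.

**Lemma 3.4 (Shadowing).** *There is a vector $\mathbf z_0$ with $\|\mathbf z_0\|\le2$ and $\langle\mathbf z_0,\mathbf u\rangle\ge2\gamma\|\mathbf u\|$ for which the trajectory of (3) from the origin has the following property. For $1\le t\le T$, we have $\|\mathbf w_t-\hat{\mathbf w}_t\|\le\Delta/4$ and $M_0(\mathbf w_t)\ge0$, and $q(M_i(\mathbf w_t))\le5/8$ if $i$ is active at $\hat{\mathbf w}_t$.*

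*Proof of Theorem 2.2(i).* At step $T-1$, every example has weight $q\le5/8$ and hence loss $-\ln(1-q)\le\ln(8/3)<1$. At step $T$, we have $M_2\le-c/2$, so the loss is at least $\lambda c/2>1$. The loss increases, which forces $\tau\ge T$. The bound follows from Lemma 3.3(a) and
$$\lambda^{m+1}\le(24m\gamma^2)^{m+1}\le2^{O(r)}\,m!\,\gamma^{2m+2}.\qquad∎$$

### 3.4 A determinant bound for obtuse vectors

We now turn to arbitrary data, with the original scaling. We use the capacity lemma of Gong and Li (2026, Lemma B.8(i) with $h=2$). Under Assumption 2.1, it says that the number of vectors in $\operatorname{conv}\{\mathbf z_i\}$ with pairwise inner products at most $\gamma^2/2$ cannot exceed the rank.

The next lemma shows that at most half of a family of obtuse vectors can each contribute a factor $\gamma^2$ to its Gram determinant. Let
$$\psi(x):=\min\{-\ln(1-x),\ \ln\gamma^{-2}\},$$
which is continuous on $[0,1]$.

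**Lemma 3.5.** *Let $\mathbf u_1,\dots,\mathbf u_k$ be pairwise obtuse unit vectors with $\langle\mathbf u_i,\mathbf w_*\rangle\ge\gamma$. Let $\alpha_i$ be the squared distance from $\mathbf u_i$ to $\operatorname{span}\{\mathbf u_j:j>i\}$. Then the vectors are independent, and*
$$\prod_{i<k}\psi(\alpha_i)\ge V:=\frac{(m\gamma^2\omega)^m}{4^k\ln\gamma^{-2}}.$$

*Proof.* Independence follows from the capacity lemma, applied to the $\mathbf u_i$ themselves. Let $G$ now denote their Gram matrix, and let $\alpha_i'$ be the squared distance from $\mathbf u_i$ to $\operatorname{span}\{\mathbf u_j:j<i\}$. Gram–Schmidt in the two orders gives $\prod_i\alpha_i=\prod_i\alpha'_i=\det G$.

*The margin is shared.* Put $h_i:=\langle\mathbf u_i,\mathbf w_*\rangle$. The projection of $\mathbf w_*$ onto the span has squared norm $h^\top G^{-1}h\le1$. By Lemma 3.1, $\operatorname{tr}G^{-1}\le\gamma^{-2}$. The squared distance from $\mathbf u_i$ to the span of all the other vectors is $1/(G^{-1})_{ii}$. Hence $\sum_i1/\alpha_i$ and $\sum_i1/\alpha_i'$ are both at most $\gamma^{-2}$. By the AM–GM inequality,
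$$\text{any }j\text{ terms of }(\alpha_i)\text{, or of }(\alpha_i')\text{, have product at least }(j\gamma^2)^j.\tag{7}$$

*The two orders are complementary.* Let $\mathbf p$ and $\mathbf p'$ be the projections of $\mathbf u_i$ onto the spans of the later and the earlier vectors. By Lemma 3.1, both are nonpositive combinations of those vectors, so $\langle\mathbf p,\mathbf p'\rangle\le0$. Therefore $\langle\mathbf u_i-\mathbf p,\mathbf p'\rangle\ge\|\mathbf p'\|^2$, and so $\|\mathbf u_i-\mathbf p\|\ge\|\mathbf p'\|$. That is,
$$\alpha_i+\alpha_i'\ge1.\tag{8}$$
One of the two sequences thus has at most $m$ terms below $1/2$. Applying (7) to its $m$ smallest terms gives
$$\det G\ge2^{-k}(m\gamma^2)^m.\tag{9}$$

*The logarithmic factors.* Let $x_i:=\ln(1/\alpha_i')\in[0,\ln\gamma^{-2}]$. By (8), $\psi(\alpha_i)\ge\max\{\alpha_i,x_i\}\ge\alpha_i(1+x_i)/2$. Since $\alpha_k=1$ and $1+x_k\le2\ln\gamma^{-2}$, it suffices to show that
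$$\det G\,\prod_{i\le k}(1+x_i)\ge2^{-k}(\omega e^{-\omega})^m.\tag{10}$$
Put $Z:=\sum_i\min\{x_i,\omega\}$. Concavity of the logarithm gives $\prod_i(1+x_i)\ge(1+\omega)^{Z/\omega}$. If $Z\ge m\omega$, then (10) follows from (9).

Otherwise, the number $j$ of indices with $x_i>\omega$ is less than $m$. By (7),
$$\det G\ge(j\gamma^2)^je^{-(Z-j\omega)}=(j/m)^je^{-Z}\ge e^{-m}e^{-Z}.$$
The left side of (10) is then at least $e^{-m}((1+\omega)e^{-\omega})^{Z/\omega}$. The base is at most one, $Z/\omega<m$, and $e^{-m}\ge2^{-k}$, so (10) holds again. ∎

### 3.5 Update geometry at typical steps

Fix $n,r,\gamma$ and identify the data with vectors in $\mathbb R^r$. Asymptotic notation in the rest of Section 3 refers to $\eta\to\infty$, uniformly over datasets and steps. Write
$$\mathbf w_{t+1}-\mathbf w_t=\mu_t\mathbf v_t,\qquad\mu_t:=\frac\eta n\sum_iq(M_i(\mathbf w_t)),\qquad\sigma(a,t):=\sum_{a\le s<t}\mu_s.$$
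Then $\mathbf v_t\in\operatorname{conv}\{\mathbf z_i\}$, and $\gamma\sigma(a,t)\le\|\mathbf w_t-\mathbf w_a\|\le\sigma(a,t)$.

Let $\mathcal T_+$ contain the steps $t<\tau$ at which all margins are nonnegative. The other steps before $\tau$ have $\mu_t>\eta/(2n)$. For large $\eta$, Gong and Li (2026, Lemma 3.1 and Section 3.4) prove
$$\sigma(0,\tau)\le2\eta\gamma^{-2},\qquad\text{and}\qquad\mu_t>\tfrac12,\quad0\le\langle\mathbf w_t,\mathbf v_t\rangle<\Lambda\quad(t\in\mathcal T_+).\tag{11}$$
So only $O(1)$ steps before $\tau$ lie outside $\mathcal T_+$.

Put $\vartheta:=\gamma^2/4$, and fix $b\ge1$ such that $\ln(4x)\le\vartheta x$ for all $x\ge b$. A *chain* of length $j$ for a step $t<\tau$ consists of steps $a_0<\dots<a_{j-1}$ in $\mathcal T_+$, all before $t$, with
$$\sigma(a_{i+1},t)\le\vartheta\,\sigma(a_i,t)\quad(0\le i<j-1),\qquad\sigma(a_{j-1},t)\ge b.$$

**Lemma 3.6.** *Every chain has length at most $r-1$.*

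*Proof.* Let $a\in\mathcal T_+$ and $s<\tau$. We have $q(u)e^u\le1$ for all $u$, and $e^{-u}\le2q(u)$ for $u\ge0$. Jensen's inequality, with the weights that define $\mathbf v_s$, therefore gives
$$\langle\mathbf w_s-\mathbf w_a,\mathbf v_s\rangle\le\ln(2\mu_a/\mu_s)\le\ln(4\mu_a).$$
Set $a_j:=t$. For $a_{i+1}\le s\le t$ it follows that
$$\langle\mathbf w_t-\mathbf w_{a_i},\mathbf v_s\rangle\le\ln(4\sigma(a_i,t))+\sigma(s,t)\le2\vartheta\,\sigma(a_i,t).$$
The $j$ averages $(\mathbf w_t-\mathbf w_{a_i})/\sigma(a_i,t)$ and the vector $\mathbf v_t$ thus have pairwise inner products at most $\gamma^2/2$. The capacity lemma gives $j+1\le r$. ∎

**Labels.** For $t\in\mathcal T_+\setminus\{0\}$, start with the *anchor* $a_0:=0$. While $\sigma_i:=\sigma(a_i,t)\ge b$, record the label $\ell_i:=\lfloor\log_{1+\vartheta}\sigma_i\rfloor$. Let the next anchor $a_{i+1}$ be the first $a\in\mathcal T_+$ with $\sigma(a_i,a)\ge(1+\vartheta)^{\ell_i}$.

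Then $a_i<a_{i+1}\le t$ and $\sigma_{i+1}\le\vartheta\sigma_i$, so there are at most $r-1$ labels by Lemma 3.6. The labels determine the anchors, and the last anchor is within $2b$ steps of $t$. Since $\eta/2\le\sigma_0\le2\eta\gamma^{-2}$, the label $\ell_0$ takes at most $10\gamma^{-2}\ln\gamma^{-2}$ values. Each other label takes $O(\Lambda)$ values.

Call $t$ *typical* if it has $r-1$ labels, $t+2b+1<\tau$, and for every $1\le i\le r-2$,
$$\Lambda^2\le\sigma_i\le\sigma_{i-1}/\Lambda^2,\qquad M_l(\mathbf w_{a_i})\notin[\sigma_i/\Lambda^2,\,2\sigma_i]\ \text{ for all }l.\tag{12}$$
Given the earlier labels, a failure of (12) confines $\ell_i$ to $O(\ln\Lambda)$ values. Hence all but $O(\Lambda^{r-3}\ln\Lambda)$ steps before $\tau$ are typical.

For a typical $t$ and $1\le i\le r-2$, let $t_i$ be the last step $s<t$ with $\sigma(s,t)\ge\sigma_i/\Lambda$. Then
$$a_1\le t_1<a_2\le t_2<\dots<a_{r-2}\le t_{r-2}<t,\qquad\sigma(t_i+1,t)<\sigma_i/\Lambda.$$
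Define the energy of an interval, and the share of it carried by step $t_i$, as
$$E(a,s):=1+\sum_{a\le j\le s}\|\mu_j\mathbf v_j\|^2,\qquad\rho_i:=\frac{\|\mu_{t_i}\mathbf v_{t_i}\|^2}{E(a_i,t_i)}.$$

**Lemma 3.7.** *For large $\eta$, every typical step satisfies*
$$t=t_{r-2}+1,\qquad E(a_i,t_i)=\Theta(\sigma_i^2)\ \ (1\le i\le r-2),\qquad\prod_{i=1}^{r-2}\psi(\rho_i)\ge V/2.$$

*Proof.* Since $\sigma_1=o(\eta)$, all steps in $[a_1,t]$ belong to $\mathcal T_+$.

*The steps $t_i$ are long.* If $\sigma(t_i,t)\le\vartheta\sigma_i$, inserting $t_i$ into $a_0,\dots,a_{r-2}$ would give a chain of length $r$. Hence $\mu_{t_i}\ge(\vartheta-1/\Lambda)\sigma_i$.

*The last one immediately precedes $t$.* Suppose $s:=t_{r-2}+1<t$. Let $t'\ge t$ be the first step with $\sigma(s,t')\ge b$, so that $t'\le t+2b+1<\tau$. If $t'>t$, then $\mu_{t'-2}<b$. Since $q(u-x)\le e^xq(u)$ for $x\ge0$, this gives $\mu_{t'-1}\le be^b$. Whether or not $t'=t$, we obtain $b\le\sigma(s,t')=o(\sigma_{r-2})$. Then $a_0,\dots,a_{r-2},s$ is a chain of length $r$ for $t'$, a contradiction.

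*Updates are orthogonal to the displacement from an anchor.* Let $1\le i\le r-2$ and $a_i\le s\le t$. Margins change by at most $\sigma_i$ on this interval. So (12) gives
$$0\le M_l(\mathbf w_{a_i})\le\sigma_i/\Lambda^2+2M_l(\mathbf w_s)\qquad\text{for every }l.$$
Averaging with the weights of $\mathbf v_s$ and using (11), we get
$$|\langle\mathbf w_s-\mathbf w_{a_i},\mathbf v_s\rangle|\le\sigma_i/\Lambda^2+2\Lambda=o(\sigma_i).\tag{13}$$
Expanding $\|\mathbf w_{t_i+1}-\mathbf w_{a_i}\|^2$ step by step now yields
$$E(a_i,t_i)=\|\mathbf w_t-\mathbf w_{a_i}\|^2+o(\sigma_i^2)=\Theta(\sigma_i^2).\tag{14}$$

*The shares are Gram–Schmidt distances.* Let $\mathbf d_i$ be the unit vector along $\mathbf w_t-\mathbf w_{a_i}$ for $0\le i\le r-2$. Let $\mathbf u_i$ be the unit vector along $\mathbf v_{t_i}$ for $1\le i\le r-2$. Put $\mathbf d_k:=\mathbf u_k:=\mathbf v_t/\|\mathbf v_t\|$.

By (13), $\langle\mathbf d_i,\mathbf v_s\rangle=o(1)$ for $t_i<s\le t$. By (11), $\langle\mathbf d_0,\mathbf v_s\rangle=o(1)$ for $a_1\le s\le t$. For $j>i$, both $\mathbf d_j$ and $\mathbf u_j$ are nonnegative combinations of these $\mathbf v_s$, with total weight at most $1/\gamma$. Therefore
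$$\langle\mathbf d_i,\mathbf d_j\rangle=o(1),\qquad\langle\mathbf d_i,\mathbf u_j\rangle=o(1)\qquad(i<j).$$
Taking $s=t_i$ in (13) and using (14) gives $\langle\mathbf d_i,\mathbf u_i\rangle^2=\rho_i+o(1)$. Finally, for $t_i<s\le t$ we have $\langle\mathbf w_{t_i},\mathbf v_s\rangle\ge0$, so
$$\mu_{t_i}\langle\mathbf v_{t_i},\mathbf v_s\rangle\le\langle\mathbf w_{t_i+1},\mathbf v_s\rangle\le\Lambda+\sigma_i/\Lambda=o(\mu_{t_i}).$$
Thus $\langle\mathbf u_i,\mathbf u_j\rangle\le o(1)$ for $i\ne j$.

Suppose the product bound failed along a sequence of instances with $\eta\to\infty$. Pass to a subsequence on which $\mathbf w_*$ and all $\mathbf d_i,\mathbf u_i$ converge. In the limit, $\mathbf d_0,\dots,\mathbf d_k$ is an orthonormal basis of $\mathbb R^r$. The $\mathbf u_j$ satisfy the hypotheses of Lemma 3.5, and $\mathbf u_j\in\operatorname{span}\{\mathbf d_j,\dots,\mathbf d_k\}$. By independence, $\operatorname{span}\{\mathbf u_j:j>i\}=\operatorname{span}\{\mathbf d_j:j>i\}$. Hence $\rho_i\to\alpha_i$, which contradicts Lemma 3.5. ∎

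### 3.6 Counting steps by volume

*Proof of Theorem 2.2(ii).* Assign to each typical step $t$ the box
$$\prod_{i=1}^{r-2}\big(\ln E(a_i,t_i)-\psi(\rho_i),\ \ln E(a_i,t_i)\big].$$
By Lemma 3.7, its volume is at least $V/2$, and its $i$th coordinate is $2\ln\sigma_i+O(1)$. By (12), it lies in the simplex $\{2\Lambda\ge x_1\ge\dots\ge x_{r-2}\ge0\}$, whose volume is $(2\Lambda)^{r-2}/(r-2)!$.

We bound the number of boxes that contain a given point. The label $\ell_0$ determines $a_1$. Since $E(a_i,t_i-1)=(1-\rho_i)E(a_i,t_i)$, the $i$th side of the box lies in
$$\big(\ln E(a_i,t_i-1),\ \ln E(a_i,t_i)\big].$$
So $a_i$ and the $i$th coordinate determine $t_i$. Next, $\sigma_i=(1+o(1))\sigma(a_i,t_i+1)$ leaves at most two choices for $\ell_i$, and hence for $a_{i+1}$. At the end, $t=t_{r-2}+1$.

Each point therefore lies in at most $2^{r-2}\cdot10\gamma^{-2}\ln\gamma^{-2}$ boxes. The number of typical steps is at most
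$$2^{r-2}\cdot10\gamma^{-2}\ln\gamma^{-2}\cdot\frac{(2\Lambda)^{r-2}}{(r-2)!}\cdot\frac{2\cdot4^{r-1}\ln\gamma^{-2}}{(m\gamma^2\omega)^m}\le K^r\,\Gamma\,\Lambda^{r-2},$$
by (2) and $m^m\ge m!$. Adding the $O(\Lambda^{r-3}\ln\Lambda)$ remaining steps completes the proof. ∎

## 4 Conclusion

For $n\ge1/\gamma$, the leading coefficient of the worst-case transition time is $\Gamma$, up to a factor $2^{O(r)}$. Each thin wedge uses two dimensions and multiplies the time by about $\gamma^{-2}$. Restarts through misclassification gain one more such factor from a single dimension, and the determinant bound shows that the leading term can gain nothing further. It remains open whether the power $\gamma^{-2\lceil r/2\rceil}$ also bounds the transition time uniformly in the stepsize, up to logarithms and a factor depending on $n$.

**AI use statement.** This paper was produced by an AI system. Its proofs have not been independently refereed or machine-checked.

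## A Proofs for Section 2

*Proof of Corollary 2.3.* Take $n=\lceil Kr\rceil$ and $\ln\eta=2(Kr+A)\ln(1/\gamma)$. For small $\gamma$, both the assumed bound and Theorem 2.2(i) apply. Since $2m+2=2\lceil r/2\rceil$, comparing their logarithms gives
$$(2\lceil r/2\rceil-o(1))\ln(1/\gamma)\le(A+o(1))\ln(1/\gamma)+(1+o(1))\,p\ln\ln(1/\gamma).$$
Rearranging proves the claim. ∎

## B Proofs for Section 3

*Proof of Lemma 3.4.* We find the trajectory and the setup example together, as a fixed point. Put $\zeta:=\Lambda/\gamma$. By Lemma 3.3(a) and $\gamma^{-6}\Lambda\le\eta^{1/3}$,
$$T\zeta\le\gamma\Delta/4\le\bar\eta/1000.$$
Let $\mathcal B$ be the compact convex set of sequences $(\mathbf w_1,\dots,\mathbf w_T)$ with $\|\mathbf w_t-\hat{\mathbf w}_t\|\le(T+1-t)\zeta$. Set $\mathbf w_{T+1}:=\hat{\mathbf w}_{T+1}$.

*The setup example.* For a sequence in $\mathcal B$, define
$$\mathbf z_0:=\frac1{c_0}\Big(2\mathbf w_1-\sum_{i=1}^rc_i\mathbf z_i\Big).$$
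Since $q(0)=1/2$, the first step of (3) from the origin lands at $\mathbf w_1$.

By Lemma 3.3(b) and $\sum_{i\ge1}c_i\le\bar\eta/200$, the vector $c_0\mathbf z_0$ is within $0.014\bar\eta$ of $2R\mathbf e$, where $0.4\bar\eta\le2R\le0.5\bar\eta$. So $1/3\le\|\mathbf z_0\|\le1$, and $\mathbf z_0$ makes an angle below $0.04$ with $\mathbf e$. This gives $\langle\mathbf z_0,\mathbf u\rangle/\|\mathbf u\|\ge1/5\ge2\gamma$.

Each $\mathbf w_t$ has norm at least $\bar\eta/6$ and makes an angle below $0.02$ with $\mathbf e$. Hence $M_0(\mathbf w_t)\ge\bar\eta/20\ge\Delta$, and we regard index $0$ as idle at every step.

*The map.* On $\mathcal B$, the margins $M_1,\dots,M_r$ differ from their ideal values by at most $\Delta/2$. For an idle or saturated index $j$, the coefficient $c_jq(M_j(\mathbf w_t))$ is therefore within $c_je^{-\Delta/2}$ of its ideal value. Define
$$\mathbf f_t:=\mathbf w_{t+1}-\sum_{j\text{ not active at }\hat{\mathbf w}_t}c_j\,q(M_j(\mathbf w_t))\,\mathbf z_j.$$
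Its ideal counterpart is $\hat{\mathbf f}_t:=\hat{\mathbf w}_t+x_i\mathbf z_i$ if $i$ is active, and $\hat{\mathbf f}_t:=\hat{\mathbf w}_t$ if no index is active. Since $2\bar\eta e^{-\Delta/2}\le1$,
$$\|\mathbf f_t-\hat{\mathbf f}_t\|\le(T-t)\zeta+1.$$

If no index is active, set $\Phi_t:=\mathbf f_t$.

If $i$ is active, put $\tilde x:=\langle\mathbf f_t-\mathbf w_t,\mathbf z_i\rangle/\|\mathbf z_i\|^2$. Because $\|\mathbf z_i\|\ge\sqrt\lambda\ge4\gamma$, we have $|\tilde x-x_i|\le2T\zeta/(4\gamma)\le\Delta/4$. Together with $\Delta\le x_i\le c_i/2$, this gives $1\le\tilde x\le5c_i/8$, and hence $|q^{-1}(\tilde x/c_i)|\le\Lambda$. Set
$$\Phi_t:=\Pi_i\mathbf f_t+q^{-1}(\tilde x/c_i)\,\frac{\mathbf z_i}{\|\mathbf z_i\|^2}.$$
Here $\Pi_i\hat{\mathbf f}_t=\hat{\mathbf w}_t$, and $\Pi_i$ is nonexpansive. So in both cases,
$$\|\Phi_t-\hat{\mathbf w}_t\|\le(T-t)\zeta+1+\Lambda/(4\gamma)\le(T+1-t)\zeta.$$

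*The fixed point.* The map $(\Phi_1,\dots,\Phi_T)$ is continuous and sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point.

If no index is active at step $t$, the equation $\mathbf w_t=\mathbf f_t$ is (3). If $i$ is active, then $\mathbf w_t=\Phi_t$ gives $\Pi_i\mathbf w_t=\Pi_i\mathbf f_t$ and $c_iq(M_i(\mathbf w_t))=\tilde x$. Hence
$$\mathbf f_t-\mathbf w_t=\tilde x\,\mathbf z_i=c_i\,q(M_i(\mathbf w_t))\,\mathbf z_i,$$
which is again (3). The fixed point is thus the exact trajectory from the origin, and the estimates above give the stated properties. ∎
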